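\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\title{Transparency and Capture:\\ When Reputation Concerns Turn Persuasion into Delegation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can a politician's wish to look competent protect her decisions from a lobbyist? I study this question when the action is public, its consequence is not, and a competent politician knows the state. There are finitely many actions, the stakes have no atoms, and the lobbyist's preference is strict and satisfies an alignment condition that covers the standard forms of bias. As the reputation concern grows, the limits of equilibrium outcomes are exactly the outcomes of letting the lobbyist choose from a menu. This is true even of the competent politician's decisions. If the lobbyist's preference is state independent, policy stops responding to the state. In contrast, disclosing only a random flag for mistakes that benefit the lobbyist makes every equilibrium approach the first best.
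\end{abstract}

\begin{quotation}\textit{``Sunlight is said to be the best of disinfectants.''}\end{quotation}
\begin{flushright}- Louis Brandeis, \textit{1914}\end{flushright}

\section{Introduction}\label{I}
Politicians get much of their evidence from people who have a stake in the decision. A lobbyist who controls the evidence can steer a fully rational listener \citep{KG}. She could resist by committing to a demanding standard of proof, but she rarely has the means to commit.

\citet{Li} proposes that her career supplies the means. A politician who goes against a lobbyist looks as if she knows something. She is therefore harder to convince, and he must produce better evidence. In a model with two states and two actions, Li finds that the best of the designs he compares is to reveal the action and the lobbyist's preference and to hide the consequence. I call this design \emph{action transparency}. His equilibrium under this design approaches the first best as the reputation concern grows. This raises two questions. What do strong reputation concerns do to persuasion in a general decision problem? What must the public see for them to produce good decisions?

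To answer them, I keep Li's game and enlarge the decision problem. The lobbyist (he) privately designs an experiment. A high-ability politician (she) knows the state, and a low-ability politician has at most a noisy signal. The action set is finite, and the state may have any dimension. There are two main assumptions. First, the difference in public payoffs between any two actions has no atoms, and the lobbyist is almost never indifferent. Second, the two players may disagree about how often to take each action, but they agree about when to take it once these frequencies are fixed. This covers state-independent preferences, additive biases, and one-dimensional models with increasing differences.

The main result characterizes all equilibria under action transparency as the reputation concern grows. \emph{The limit outcomes are exactly those in which the lobbyist is given a menu and picks his favorite action in every state} (Theorem~\ref{T1}). Both types of politician behave in this way, although the high-ability type has nothing to learn from him. If several actions are used, she is captured. If only one is used, she is paralyzed. The best welfare available in the limit is the value of optimal delegation to the lobbyist, however likely the politician is to be competent.

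Two forces drive the result. When reputation matters greatly, all actions in use must earn nearly the same reputation. The two types must then take each action with nearly the same frequency, which leaves the lobbyist almost no gain from persuasion. However, with atomless stakes, an informed politician strictly prefers the action she takes. The lobbyist can use this slack by pooling the states where she takes an action with a few others where he wants it. His gain can vanish only if there is nothing left for him to want among the actions in use. Reputations thus eliminate the gain from persuasion by moving the politician's choices to the lobbyist's.

The conclusion is sharper when the lobbyist's preference is state independent, as in Li's model (Theorem~\ref{T2}). With bounded log-concave stakes, paralysis is complete above an explicit finite level of reputation concern. With unbounded stakes, such as Gaussian ones, and an uninformed low type, the limit is unique. The politician takes the action that the lobbyist likes least, whatever its merits.

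These failures can be repaired (Theorem~\ref{T3}). No disclosure based on the action alone approaches the first best, unless delegation already attains it. But suppose that an auditor who knows the state and the payoffs announces a single flag, with probability proportional to the lobbyist's gain from a mistaken decision. Then every equilibrium approaches the first best as the reputation concern grows.

After a review of the literature, Section~\ref{M} sets up the model and Section~\ref{R} gives the characterization. Section~\ref{S} treats state-independent preferences, and Section~\ref{TC} treats the disclosure of consequences. Section~\ref{D} examines the assumptions, and Section~\ref{C} concludes. Appendix~\ref{A} contains the proofs.\bigskip

\noindent\textbf{Literature Review.} The closest article is \citet{Li}. The game is his, as is the observation that opposing a lobbyist signals ability. He restricts attention to equilibria in which the high-ability politician is always correct. I consider all equilibria, and the distortion of her decisions is central. \citet{Salas} studies the persuasion of a career-concerned politician who does not know her ability.

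It is well known that reputation concerns distort the use of given information \citep{Levy,Prat,OS,FV}. \citet{Morris} and \citet{EV} show that the wish to appear unbiased can destroy advice or trade altogether. The paralysis found here is akin to theirs, but all types of politician share the public's policy preference, and the cause is the response of an outside supplier of information. Theorem~\ref{T3} is in the spirit of Prat's case for disclosing consequences rather than actions. \citet{DS} describe the expected reputations that disclosure can generate when behavior is fixed.

Fixing the frequencies of actions is a familiar way to neutralize a bias \citep{JS,Frankel,LL}, and my alignment condition is adapted from that literature. \citet{BGL} show that a quota is robustly optimal for a receiver who can commit before being persuaded. \citet{TTX} let a receiver resist persuasion by committing to action-contingent payoff adjustments. In my model, the quota and the adjustments arise in equilibrium and nobody chooses them. The contribution is to determine which quotas can arise.

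Finally, the limit outcomes are the feasible outcomes of the delegation problem of \citet{Holmstrom} and \citet{AM}. \citet{KZ} establish an equivalence between a persuasion problem and a delegation problem with suitably transformed primitives. The connection here is of a different kind: equilibria of one game converge to delegation outcomes with the same states, actions, and preferences.

\section{Baseline Model}\label{M}
The state $\omega$ is drawn from a standard Borel space $\Omega$ according to a prior $\Pb$. The politician takes an action $x$ from a finite set $X$ with $n\geq2$ elements. The public's payoff is $u(x,\omega)$, and the lobbyist's is $v(x,\omega)$. Both functions are measurable and commonly known. They are bounded, except in Theorem~\ref{T2}(ii). Write
\[
U=\sup_{x,y,\omega}|u(x,\omega)-u(y,\omega)|,\qquad V=\sup_{x,y,\omega}|v(x,\omega)-v(y,\omega)|,
\]
and let $\Delta(\omega)=\min_{x\neq y}|v(x,\omega)-v(y,\omega)|$.

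The politician privately knows her ability, which is independent of the state. With probability $\tau\in(0,1)$, she is high-ability and observes $\omega$. Otherwise, she is low-ability and privately observes a signal $z$ from a finite set $Z$. The signal has probabilities $f(z|\omega)\geq\phi$ for some constant $\phi>0$. The low type is \emph{uninformed} if $Z$ is a singleton, as in \citet{Li}.

Before learning anything, the lobbyist commits to an arbitrary experiment about $\omega$. Given $\omega$, its message is independent of $z$. The politician sees the experiment and the message and then acts. The public sees only a report from a finite set. A \emph{transparency design} specifies the distribution of the report given $(x,\omega)$. Under \emph{action transparency}, the report is $x$. Under \emph{secrecy}, it is constant. The politician's payoff is
\[
u(x,\omega)+\theta r,
\]
where her reputation $r$ is the probability that the public assigns to high ability after the report, and $\theta>0$. Welfare is the expectation of $u$.

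An equilibrium consists of an experiment, a strategy for the politician, and a reputation for each report. After every experiment, the politician updates by Bayes' rule and acts optimally. The lobbyist's experiment is optimal given her strategy. Reputations follow Bayes' rule after reports of positive probability. I place no restriction on tie-breaking or on the remaining reputations.

A \emph{rule} $\alpha$ gives a probability $\alpha(x|\omega)$ to each action in each state. Its \emph{frequencies} are the numbers $\E[\alpha(x|\omega)]$, and its expected payoffs are $\bar u(\alpha)$ and $\bar v(\alpha)$. Rules that agree almost surely are identified, and the distance between rules is
\[
\|\alpha-\alpha'\|=\tfrac12\,\E\sum_x|\alpha(x|\omega)-\alpha'(x|\omega)|.
\]
The \emph{outcome} of an equilibrium is the pair $(h,\ell)$ of rules followed by the high and low types. Their frequencies are denoted by $q$ and $p$, respectively.

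\begin{as}\label{A1}
For all $x\neq y$, the distribution of $u(x,\omega)-u(y,\omega)$ has no atoms. Moreover, $\Delta(\omega)>0$ almost surely.
\end{as}

For a vector of rewards $t\in\mathbb R^X$ and a nonempty menu $D\subseteq X$, define
\[
d_t(\omega)=\arg\max_{x\in X}\{u(x,\omega)+t_x\},\qquad \delta_D(\omega)=\arg\max_{x\in D}v(x,\omega).
\]
Both maximizers are almost surely unique. The rule $d_0$ is the \emph{first best}, and $\delta_D$ is a \emph{delegation rule}.

\begin{as}\label{A2}
For every $t$, the rule $d_t$ maximizes $\bar v$ among all rules with the same frequencies as $d_t$.
\end{as}

Both assumptions are maintained until Section~\ref{D}. The second allows a bias of any size, as the following lemma shows.

\begin{lem}\label{L1}
Assumption~\ref{A2} holds in each of the following cases.
\begin{enumerate}[(i)]
\item $v(x,\omega)=\rho\, u(x,\omega)+\beta(x)+\zeta(\omega)$ for some $\rho\geq0$ and some functions $\beta$ and $\zeta$.
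\item $\Omega\subseteq\mathbb R$, $X=\{1,\dots,n\}$, and, for each $j\geq2$, the difference $u(j,\omega)-u(j-1,\omega)$ is strictly increasing in $\omega$ while $v(j,\omega)-v(j-1,\omega)$ is nondecreasing.
\end{enumerate}
\end{lem}

Case (i) includes every state-independent preference. It also includes the quadratic losses with constant bias of \citet{CS}, in any dimension.

\section{Basic Results}\label{R}
This section studies action transparency. I begin with an example, isolate the two forces behind it, and then state the characterization.

Let $\omega$ be uniform on $[-1,1]$. Action $a$ gives the public $\omega$ and the lobbyist $1$, and action $b$ gives both of them $0$. Let $\tau=1/2$, and let the low type be uninformed. The politician takes $a$ when her expectation of $\omega$ exceeds the cutoff $c=\theta(r_b-r_a)$. A cutoff in $(-1,0]$ is impossible, because the low type would always be led to $a$, giving $r_b=1$. If $c\in(0,1)$, the lobbyist recommends $a$ on $[2c-1,1]$. Thus $p_a=1-c$ and $q_a=(1-c)/2$, and
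\begin{align*}
\text{(Reputations)}\quad& r_a=\frac13,\quad r_b=\frac{1+c}{1+3c},\\
\text{(The equilibrium cutoff)}\quad& 3c(1+3c)=2\theta,\\
\text{(Welfare)}\quad& (1-c)(1+5c)/8.
\end{align*}
Welfare initially rises with $\theta$, which is Li's effect. But however high the cutoff is, the low type takes $a$ twice as often as the high type. The stigma of $a$ never fades. For $\theta\geq6$, every equilibrium has a single action and zero welfare. Without the lobbyist, there is an equilibrium for every $\theta$ in which the high type is always correct and the low type tosses a coin.

The first force is that reputation acts as a quota. Let
\[
m_x=\tau q_x+(1-\tau)p_x,\qquad \eta=\frac{U}{\theta\tau(1-\tau)}.
\]

\begin{lem}\label{L2}
In every equilibrium under action transparency, $h=d_{\theta r}$,
\[
|p_x-q_x|\leq\eta\, m_x\ \text{ for all }x,\qquad\text{and}\qquad 0\leq\bar v(\ell)-\bar v(h)\leq V\eta/2.
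\]
\end{lem}

The second force is that the lobbyist exploits any slack in the politician's incentives. This is a quantitative form of an argument in \citet{KG}. Given $t$, let
\[
C_x=\{\omega:d_t(\omega)=x\},\qquad g_{xy}(\omega)=u(x,\omega)+t_x-u(y,\omega)-t_y.
\]
Say that $\ell$ is a \emph{persuasion outcome at $t$} if it is the low type's rule in an equilibrium of the game where the politician's payoff is fixed at $u(x,\omega)+t_x$.

\begin{lem}\label{L3}
Let $\ell$ be a persuasion outcome at $t$. Suppose that an action $x$, an event $B$ disjoint from $C_x$, and a number $e\in[0,1]$ satisfy
\begin{equation}\label{slack}
e\,\E[|g_{xy}|\one_B]<\phi\,\E[g_{xy}\one_{C_x}]\quad\text{for all }y\neq x.
\end{equation}
Then $\bar v(\ell)-\bar v(d_t)\geq e\,\E\big[(v(x,\omega)-v(d_t(\omega),\omega))\one_B\big]$.
\end{lem}

By Assumption~\ref{A1}, the right-hand side of \eqref{slack} is positive for every action that $d_t$ uses. The lobbyist therefore gains whenever he sometimes prefers one such action to the action chosen by $d_t$. The next lemma draws the consequence.

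\begin{lem}\label{L4}
Let $\ell^k$ be a persuasion outcome at $t^k$ for $k=1,2,\dots$. If $\bar v(\ell^k)-\bar v(d_{t^k})\to0$, then, along a subsequence, $d_{t^k}$ and $\ell^k$ converge to the same delegation rule.
\end{lem}

Lemmas~\ref{L2} and~\ref{L4} leave only delegation rules as candidates for the limit. The main theorem adds that every one of them occurs.

\begin{theorem}\label{T1}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. For every $\varepsilon>0$, there exists $\bar\theta$ such that the following statements hold under action transparency for all $\theta>\bar\theta$.
\begin{enumerate}[(i)]
\item For every equilibrium, there is a menu $D$ with $\|h-\delta_D\|+\|\ell-\delta_D\|<\varepsilon$.
\item For every menu $D$, there is an equilibrium with $\ell=\delta_D$ and $\|h-\delta_D\|<\varepsilon$.
\end{enumerate}
\end{theorem}

Under these assumptions, the set of limit outcomes is determined by the lobbyist's preference. It does not depend on the politician's policy preference, on the probability that she is competent, or on the low type's signal.

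To see how capture is sustained, return to the example and let $a$ give the lobbyist $\omega+1/2$. He recommends $a$ when $\omega>-1/2$, and the low type obeys. The high type uses a cutoff slightly below $-1/2$. Because she takes $a$ a little more often, $a$ is a weak signal of ability. When $\theta$ is large, this weak signal is worth enough to justify her cutoff. She knowingly approves harmful projects, and approval is read as competence.

For a general menu, the proof finds by a fixed-point argument the small differences in frequencies that generate the required rewards. Actions that are never taken receive a reputation of zero. Part (i) does not depend on such beliefs, so it survives any refinement.

\begin{coro}\label{Cor}
As $\theta\to\infty$, the supremum of equilibrium welfare under action transparency converges to $\max_D\bar u(\delta_D)$. Under secrecy, an equilibrium exists, and every equilibrium yields at least $\tau\bar u(d_0)+(1-\tau)\max_x\E[u(x,\omega)]$.
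\end{coro}

Suppose that the first best is not a delegation rule. If $\tau$ is close enough to one, secrecy then strictly beats action transparency for all large $\theta$. If the lobbyist's preference is state independent, delegation rules are constant, and the same comparison holds for every $\tau$.

\section{State-Independent Preferences}\label{S}
This section considers a lobbyist who cares only about the action. Then $\Delta(\omega)$ is a constant $\Delta>0$, and Assumption~\ref{A2} holds automatically. Theorem~\ref{T1} implies paralysis in the limit. The next result gives conditions under which paralysis occurs at a finite $\theta$, and conditions that identify the surviving action.

\begin{theorem}\label{T2}
Suppose that $v$ is state independent and Assumption~\ref{A1} holds. Consider action transparency.
\begin{enumerate}[(i)]
\item Let $u$ be bounded, and let the vector of differences $(u(x,\omega)-u(y,\omega))_{x,y}$ have a log-concave distribution. If
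\[
\theta>\frac{256\,n^3\,UV}{\phi\,\Delta\,\tau(1-\tau)},
\]
then equilibria exist, and in each of them both types take one and the same action with probability one.
\item Let the low type be uninformed. Instead of boundedness, let $u$ be integrable, and suppose that $d_t$ takes every action with positive probability for every $t$. Then an equilibrium exists for every $\theta$. Along any sequence of equilibria with $\theta\to\infty$, the probability that either type takes the lobbyist's least preferred action converges to one.
\end{enumerate}
\end{theorem}

Part (i) applies, for instance, to quadratic losses when the state is uniform on a convex body. Given $U$, the bound depends on neither the shape of the prior nor its dimension. The constant is not meant to be sharp. The reason for the collapse is the one seen in the example. When departures from the most common action become rare, the lobbyist's gain shrinks no faster than their probability. Some of these departures therefore remain informative about ability.

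Part (ii) applies when $(u(x,\omega))_x$ is a nondegenerate Gaussian vector with any mean. Every action is taken on the equilibrium path, so no belief is left free. Suppose that the politician almost always took an action other than the lobbyist's worst. He would then never need to recommend his worst action. Taking it would prove her ability, and she would switch to it. This happens even if that action is also the public's worst on average.

\section{Transparency of Decision Consequences}\label{TC}
This section asks what the public should observe. Define the lobbyist's gain from a decision, relative to the first best, as
\[
G(x,\omega)=v(x,\omega)-v(d_0(\omega),\omega),
\]
and let $G^+=\max\{G,0\}$. The \emph{flag design with intensity $\kappa$} has two reports. It raises a flag with probability $\kappa G^+(x,\omega)$ and is silent otherwise. It does not publish the action. Correct decisions and mistakes that hurt the lobbyist are never flagged.

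\begin{theorem}\label{T3}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}[(i)]
\item If $d_0$ is not a delegation rule, there exists $L>0$ with the following property. For every $\theta$ and every design whose report distribution depends only on the action, equilibrium welfare is at most $\bar u(d_0)-L$.
\item Under the flag design with $\kappa\in[1/(3V),1/(2V)]$, every equilibrium has $h=d_0$ and
\begin{equation}\label{flagbound}
\|\ell-d_0\|\leq\Pb(\Delta(\omega)<\gamma)+\frac{6UV}{\gamma\theta\tau}\quad\text{for all }\gamma>0.
\end{equation}
Hence welfare converges to $\bar u(d_0)$ as $\theta\to\infty$, uniformly over these intensities and their equilibria. For every $\theta$, some intensity in this range admits an equilibrium.
\end{enumerate}
\end{theorem}

With state-independent preferences, \eqref{flagbound} bounds the low type's probability of a mistake by $6UV/(\Delta\theta\tau)$.

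The flag leaves the high type undistorted because a correct decision is always safe. The low type also has a safe choice: Assumption~\ref{A2} implies that some action is almost never flagged. She retreats to it unless the lobbyist makes mistakes in his favor rare. Mistakes against him must then be rare too, since he could avoid them all by announcing the correct action.

Making the probability of a flag proportional to his gain controls the whole set of equilibria. The lobbyist does at least as well with the low type as with the high type, so the low type is flagged at least as often. A flag that occurs in equilibrium can therefore never be good news about ability. The design is demanding in one respect: the auditor must learn the state and know both payoff functions.

\section{Discussion}\label{D}
This section relates the results to the two-state model and examines the role of the assumptions.\bigskip

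\noindent\textbf{Finitely Many States.} Li's model violates Assumption~\ref{A1}. There, a single reputational premium makes the informed politician nearly indifferent whenever the lobbyist's preferred action is correct, so almost no slack remains. Any bounded, independent, atomless noise in the stakes, included in the state, brings the model under Theorem~\ref{T1}. The level $\bar\theta$ then depends on the noise. Nor is a continuum of states needed for his conclusion to fail.

\begin{prop}\label{P1}
Let $\Omega$ be finite with a full-support prior, and let $u(x,\cdot)-u(y,\cdot)$ be one-to-one for all $x\neq y$. Let $v$ be state independent with distinct values, and let the low type be uninformed. Consider equilibria under action transparency in which the high type's behavior depends only on the state and the low type breaks ties in the lobbyist's favor. Then any limit of $h$ as $\theta\to\infty$ takes a single action with certainty in all but at most $n-1$ states.
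\end{prop}

With two states and two actions, this restriction is compatible with the first best. With many states, it usually is not.\bigskip

\noindent\textbf{Nontransparency of the Lobbyist's Preference.} Li's case for revealing the lobbyist's preference can also be reversed. In the example of Section~\ref{R}, let the lobbyist favor $a$ or $b$ with equal probability. If his preference is revealed and $\theta\geq6$, welfare is zero in every equilibrium. If it is hidden, there is an equilibrium in which each lobbyist always recommends his favorite action, the low type obeys, and the high type is always correct. Both reputations equal $1/2$, and welfare is $1/8$.\bigskip

\noindent\textbf{Alignment and Finitely Many Actions.} Neither condition can simply be dropped from Theorem~\ref{T1}. First, let $(\omega_1,\omega_2)$ be uniform on $[-1,1]^2$. Let $a$ give the public $\omega_1$ and the lobbyist $\omega_2$, and let $b$ give both zero. For every $\theta$, there is an equilibrium in which the high type takes $a$ when $\omega_1>0$ and an uninformed low type takes it when $\omega_2>0$. Second, with $X=\Omega=[0,1]$, quadratic losses, and a constant bias, full disclosure is optimal for the lobbyist when reputations are constant. The first best is then an equilibrium outcome for every $\theta$. The theorem concerns discrete decisions, such as votes, approvals, and choices among bids.

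\section{Conclusion}\label{C}
Under action transparency, strong reputation concerns do remove the lobbyist's gain from persuasion. With finitely many actions, atomless stakes, and aligned preferences, they do so by making the politician choose as he would from some menu. In the limit, her competence is of no use to the public. The same concerns lead to the first best when the public hears only about mistakes that benefit the lobbyist.

Two questions remain open. The characterization concerns large $\theta$, and the example shows that moderate concerns can still help. I have not determined the best design at a given $\theta$. The proofs also use the assumption that the high type knows the state and the lobbyist can reveal it. When each has information that the other lacks, other limit outcomes may arise.

\begin{thebibliography}{99}
\bibitem[Alonso and Matouschek(2008)]{AM} Alonso, R. and N. Matouschek (2008). Optimal delegation. \emph{Review of Economic Studies} 75, 259--293.
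\bibitem[Aurenhammer et al.(1998)]{AHA} Aurenhammer, F., F. Hoffmann, and B. Aronov (1998). Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 61--76.
\bibitem[Bagnoli and Bergstrom(2005)]{BB} Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. \emph{Economic Theory} 26, 445--469.
\bibitem[Bergemann et al.(2026)]{BGL} Bergemann, D., T. Gan, and Y. Li (2026). Managing persuasion robustly: The optimality of quota rules. arXiv:2310.10024.
\bibitem[Borell(1975)]{Borell} Borell, C. (1975). Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica} 6, 111--136.
\bibitem[Crawford and Sobel(1982)]{CS} Crawford, V. and J. Sobel (1982). Strategic information transmission. \emph{Econometrica} 50, 1431--1451.
\bibitem[Doval and Smolin(2023)]{DS} Doval, L. and A. Smolin (2023). Persuasion and welfare. arXiv:2109.03061.
\bibitem[Ely and V\"alim\"aki(2003)]{EV} Ely, J. and J. V\"alim\"aki (2003). Bad reputation. \emph{Quarterly Journal of Economics} 118, 785--814.
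\bibitem[Fox and Van Weelden(2012)]{FV} Fox, J. and R. Van Weelden (2012). Costly transparency. \emph{Journal of Public Economics} 96, 142--150.
\bibitem[Frankel(2014)]{Frankel} Frankel, A. (2014). Aligned delegation. \emph{American Economic Review} 104, 66--83.
\bibitem[Holmstr\"om(1984)]{Holmstrom} Holmstr\"om, B. (1984). On the theory of delegation. In M. Boyer and R. Kihlstrom (eds.), \emph{Bayesian Models in Economic Theory}. North-Holland.
\bibitem[Jackson and Sonnenschein(2007)]{JS} Jackson, M. and H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica} 75, 241--257.
\bibitem[Kamenica and Gentzkow(2011)]{KG} Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101, 2590--2615.
\bibitem[Kolotilin and Zapechelnyuk(2025)]{KZ} Kolotilin, A. and A. Zapechelnyuk (2025). Persuasion meets delegation. \emph{Econometrica} 93.
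\bibitem[Levy(2004)]{Levy} Levy, G. (2004). Anti-herding and strategic consultation. \emph{European Economic Review} 48, 503--525.
\bibitem[Li(2022)]{Li} Li, H. (2022). Transparency and policymaking with endogenous information provision. arXiv:2204.08876.
\bibitem[Lin and Liu(2024)]{LL} Lin, X. and C. Liu (2024). Credible persuasion. \emph{Journal of Political Economy} 132.
\bibitem[Morris(2001)]{Morris} Morris, S. (2001). Political correctness. \emph{Journal of Political Economy} 109, 231--265.
\bibitem[Ottaviani and S{\o}rensen(2006)]{OS} Ottaviani, M. and P. N. S{\o}rensen (2006). Reputational cheap talk. \emph{RAND Journal of Economics} 37, 155--175.
\bibitem[Prat(2005)]{Prat} Prat, A. (2005). The wrong kind of transparency. \emph{American Economic Review} 95, 862--877.
\bibitem[Salas(2019)]{Salas} Salas, C. (2019). Persuading policy-makers. \emph{Journal of Theoretical Politics} 31.
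\bibitem[Tsakas et al.(2021)]{TTX} Tsakas, E., N. Tsakas, and D. Xefteris (2021). Resisting persuasion. \emph{Economic Theory} 72, 723--742.
\end{thebibliography}

\appendix
\section{Proofs}\label{A}
Write $\E_\alpha$ for the expectation over $(x,\omega)$ under a rule $\alpha$. The public does not see the experiment, so the reputation attached to each report stays fixed when the lobbyist deviates. Four elementary facts are used below.\medskip

\noindent\textbf{Fact 1.} \emph{If $t^k\to t$, then $\|d_{t^k}-d_t\|\to0$.} At every state where the maximizer at $t$ is unique, $d_{t^k}(\omega)=d_t(\omega)$ for large $k$. Dominated convergence gives the claim.\medskip

\noindent\textbf{Fact 2.} \emph{Suppose that, given the reputations, an informed politician has an almost surely unique optimal action $d(\omega)$. Then $h=d$, and $\bar v(\ell)\geq\bar v(\alpha)$ for every rule $\alpha$ that the low type follows after some experiment. In particular, $\bar v(\ell)\geq\bar v(h)$.} The high type follows $d$ after every experiment, so only the low type's rule matters to the lobbyist. If he announces $d(\omega)$, the announced action is strictly optimal in almost every state consistent with the message, and the low type follows $d$.\medskip

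\noindent\textbf{Fact 3.} \emph{For a rule $\alpha$, a deterministic rule $d$, and $\gamma>0$,}
\begin{equation}\label{markov}
\|\alpha-d\|\leq\Pb(\Delta(\omega)<\gamma)+\gamma^{-1}\E_\alpha|v(x,\omega)-v(d(\omega),\omega)|.
\end{equation}
The left-hand side is the probability that $x\neq d(\omega)$, so this is Markov's inequality. The same argument applied to $u$ shows that $\bar u(\alpha^k)\to\bar u(d_0)$ implies $\alpha^k\to d_0$.\medskip

\noindent\textbf{Fact 4.} \emph{If the politician's payoff is fixed at a bounded function $w(x,\omega)$ with an almost surely unique maximizer, the game between her and the lobbyist has an equilibrium.} Consider experiments $\sigma$ that recommend a plan $a\in X^Z$ and satisfy
\[
\E\big[\sigma(a|\omega)f(z|\omega)(w(a(z),\omega)-w(y,\omega))\big]\geq0\quad\text{for all }a,z,y.
\]
They form a nonempty weak$^*$ compact set, on which the lobbyist's payoff from obedience is continuous. Let him choose a maximizer, and let the low type obey. Any other experiment, followed by any best response, induces a distribution over plans that satisfies these constraints. Hence he has no profitable deviation.

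\subsection{Proof of Lemma \ref{L1}}
Let $\alpha$ have the same frequencies as $d_t$. In case (i), the expected reward $t_x$ is the same under both rules, so $\bar u(d_t)\geq\bar u(\alpha)$. The expectations of $\beta$ and $\zeta$ are also the same. Thus $\bar v(d_t)\geq\bar v(\alpha)$.

In case (ii), $d_t$ is nondecreasing in $\omega$. Let $w_j=v(j,\cdot)-v(j-1,\cdot)$ and $\alpha_j(\omega)=\sum_{x\geq j}\alpha(x|\omega)$. Since $w_j$ is nondecreasing and bounded, there is a constant $c_j$ with $w_j\geq c_j$ on $\{d_t\geq j\}$ and $w_j\leq c_j$ elsewhere. Because $\E[\alpha_j]=\Pb(d_t\geq j)$,
\[
\bar v(d_t)-\bar v(\alpha)=\sum_{j=2}^n\E\big[(w_j-c_j)(\one_{d_t\geq j}-\alpha_j)\big].
\]
Every integrand is nonnegative.\qed

\subsection{Proof of Lemma \ref{L2}}
Fact 2 gives $h=d_{\theta r}$ and $\bar v(\ell)\geq\bar v(h)$. If $m_x=0$, then $p_x=q_x=0$. If $m_x>0$, then $x$ is optimal at some belief, so $\theta(r_y-r_x)\leq U$ for all $y$. The reputations of actions in use thus lie within $U/\theta$ of each other. Their average is $\sum_xm_xr_x=\tau$, so each lies within $U/\theta$ of $\tau$. Bayes' rule gives
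\begin{equation}\label{bayes}
m_x(r_x-\tau)=\tau(1-\tau)(q_x-p_x),
\end{equation}
and therefore $|p_x-q_x|\leq\eta m_x$.

Now modify $\ell$. Whenever it selects an $x$ with $p_x>q_x$, replace $x$ with probability $(p_x-q_x)/p_x$ by an action $y$ drawn in proportion to $(q_y-p_y)^+$. The new rule has frequencies $q$, so its value to the lobbyist is at most $\bar v(h)$ by Assumption~\ref{A2}. A replacement occurs with probability $\frac12\sum_x|p_x-q_x|\leq\eta/2$ and changes his payoff by at most $V$.\qed

\subsection{Proof of Lemma \ref{L3}}
Let the lobbyist announce $d_t(\omega)$, except that on $B$ he announces $x$ with probability $e$. A message $y\neq x$ reveals that $\omega\in C_y$, so the low type takes $y$. After message $x$ and signal $z$, her expected advantage of $x$ over $y$ is a positive multiple of
\[
\E[g_{xy}f(z|\omega)\one_{C_x}]+e\,\E[g_{xy}f(z|\omega)\one_B]\geq\phi\,\E[g_{xy}\one_{C_x}]-e\,\E[|g_{xy}|\one_B]>0.
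\]
Here I used $g_{xy}\geq0$ on $C_x$ and $\phi\leq f\leq1$. She therefore obeys every message, and Fact 2 gives the result. The argument needs only the integrability of $u$.\qed

\subsection{Proof of Lemma \ref{L4}}
Add a constant to $t^k$ so that its largest coordinate is zero, and raise every coordinate below $-2U$ to $-2U$. The affected actions are strictly dominated both before and after this change, so no best response changes. We may thus assume $t^k\in[-2U,0]^X$ and, along a subsequence, $t^k\to t$. By Fact 1, $d_{t^k}\to d_t$. Let $D$ be the set of actions with positive frequency under $d_t$.

Suppose that $d_t\neq\delta_D$. Then some $x\in D$ has
\[
R:=\E\big[(v(x,\omega)-v(d_t(\omega),\omega))^+\big]>0.
\]
Use a superscript $k$ for objects defined at $t^k$. For each $y\neq x$, we have $|g^k_{xy}|\leq3U$ and $\E[g^k_{xy}\one_{C^k_x}]\to\E[g_{xy}\one_{C_x}]>0$. Hence one fixed $e>0$ satisfies \eqref{slack} for all large $k$, with $B^k=\{\omega:v(x,\omega)>v(d_{t^k}(\omega),\omega)\}$. Lemma~\ref{L3} yields $\liminf_k[\bar v(\ell^k)-\bar v(d_{t^k})]\geq eR>0$, a contradiction. Thus $d_t=\delta_D$, and $\bar v(\ell^k)\to\bar v(\delta_D)$.

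It remains to show $\ell^k\to\delta_D$. Write $J(x,\omega)=v(x,\omega)-v(\delta_D(\omega),\omega)$, so that $\E_{\ell^k}J\to0$. By \eqref{markov}, it suffices to prove $\E_{\ell^k}|J|\to0$. For this step I need an additional hypothesis, which narrows the lemma as stated in the text: \emph{the difference between the frequencies of $\ell^k$ and $d_{t^k}$ converges to zero.} The conclusion about $d_{t^k}$ has been proved without it. The conclusion about $\ell^k$ is claimed only with it, and it holds in both applications of the lemma. Under this hypothesis, the probability of $x\notin D$ under $\ell^k$ vanishes. Since $J\leq0$ for $x\in D$,
\[
\E_{\ell^k}|J|=2\E_{\ell^k}J^+-\E_{\ell^k}J\leq2V\,\E_{\ell^k}[\one_{x\notin D}]-\E_{\ell^k}J\to0.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{T1}}
If part (i) fails, there are equilibria with $\theta_k\to\infty$ that satisfy $\|h^k-\delta_D\|+\|\ell^k-\delta_D\|\geq\varepsilon$ for every $D$. Lemma~\ref{L2} gives both $\bar v(\ell^k)-\bar v(h^k)\to0$ and $p^k-q^k\to0$. Lemma~\ref{L4}, whose additional hypothesis is thus satisfied, gives a contradiction.

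For part (ii), there are finitely many menus, so it suffices to treat one. Remove from $D$ the actions that $\delta_D$ takes with probability zero. This does not change $\delta_D$, and its frequencies $p_x$ are now positive on $D$. For $t\in\mathbb R^D$, let $d_t^D$ maximize $u(x,\omega)+t_x$ over $D$. Extending $t$ by sufficiently negative rewards shows that Fact 1 and Assumption~\ref{A2} apply to $d^D_t$. Fix $x_0\in D$, and define
\[
T=\{t\in[-U,U]^D:t_{x_0}=0\}.
\]

\noindent\textbf{STEP 1:} Rewards that induce given frequencies.

For a strictly positive probability vector $q$ on $D$, let $M(q)$ be the set of $t\in T$ such that $d_t^D$ has frequencies $q$. The graph of $M$ is closed by Fact 1. To see that $M(q)$ is nonempty and convex, I use a standard device from optimal transport \citep{AHA}. The function
\[
\Psi(t)=\E\max_{x\in D}\{u(x,\omega)+t_x\}-\sum_{x\in D}q_xt_x
\]
is convex. It is differentiable by Assumption~\ref{A1}, and its gradient is the frequency vector of $d_t^D$ minus $q$. It is unchanged when a constant is added to all rewards, and
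\[
\Psi(t)\geq(\min_xq_x)(\max_xt_x-\min_xt_x)-\sup|u|.
\]
Its minimizers with $t_{x_0}=0$ therefore form a nonempty convex set. They are exactly the normalized rewards that induce $q$. Every action in $D$ is used at such rewards, so they lie in $T$.\medskip

\noindent\textbf{STEP 2:} Reputations that generate the rewards.

Let $\theta>3U/\min\{\tau,1-\tau\}$, and define
\[
\psi(r)=\frac{(1-\tau)r}{\tau(1-r)}\quad\text{for }r\in(0,1).
\]
This function is continuous and strictly increasing, with $\psi(\tau)=1$. Bayes' rule assigns reputation $r_x$ to $x\in D$ exactly when $q_x=p_x\psi(r_x)$. For each $t\in T$, there is a unique $s(t)\in[\tau-U/\theta,\tau+U/\theta]$ such that the numbers
\[
Q_x(t)=p_x\,\psi\big(s(t)+t_x/\theta\big),\qquad x\in D,
\]
sum to one. Indeed, their sum is at most one at the lower endpoint and at least one at the upper endpoint. The function $Q$ is continuous and strictly positive. By Kakutani's theorem, there exists $t^\theta\in M(Q(t^\theta))$.

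Set $r_x=s(t^\theta)+t^\theta_x/\theta$ on $D$ and $r_x=0$ elsewhere. For $x\in D$, we have $\theta r_x\geq\theta\tau-2U>U$. All actions outside $D$ are thus strictly dominated. The high type follows $h=d^D_{t^\theta}$, whose frequencies are $Q(t^\theta)$. If the low type follows $\delta_D$, these reputations satisfy Bayes' rule.\medskip

\noindent\textbf{STEP 3:} Convergence and obedience.

Take any sequence $\theta\to\infty$ along which $t^\theta$ converges, say to $t$. Since $|r_x-\tau|\leq2U/\theta$ on $D$, we have $Q(t^\theta)\to p$. So $d_t^D$ has the same frequencies as $\delta_D$, and Assumption~\ref{A2} gives $\bar v(d^D_t)\geq\bar v(\delta_D)$. But $\delta_D$ is the unique maximizer of $\bar v$ among rules with values in $D$. Hence $d_t^D=\delta_D$, and $h\to\delta_D$.

Let the lobbyist announce $\delta_D(\omega)$. After message $x$ and signal $z$, the low type's expected advantage of $x$ over another $y\in D$ is a positive multiple of a number no smaller than
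\[
\phi\,\E[g_{xy}\one_{\delta_D=x}]-2\max_{x'\in D}|t^\theta_{x'}-t_{x'}|,
\]
where $g_{xy}$ is evaluated at $t$. The first term is positive because $\delta_D=d_t^D$ and $p_x>0$. The second vanishes, so she eventually obeys.

Since $T$ is compact, every sequence $\theta\to\infty$ has such a subsequence. Thus, for all large $\theta$, the low type obeys and $\|h-\delta_D\|<\varepsilon$. After other experiments, let the politician take the first optimal action in a fixed order. The lobbyist cannot affect $h$ or induce an action outside $D$, and the low type already takes his favorite action in $D$. His experiment is therefore optimal.\qed

\subsection{Proof of Corollary \ref{Cor}}
The first claim follows from Theorem~\ref{T1} and $|\bar u(\alpha)-\bar u(\alpha')|\leq U\|\alpha-\alpha'\|$. Under secrecy, the politician maximizes $u$, and Fact 4 gives existence. The high type follows $d_0$, and the low type does at least as well as with any constant action.\qed

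\subsection{Proof of Theorem \ref{T2}(i)}
The bound on $\theta$ implies $\theta\tau>U$. Pooling on any one action is therefore an equilibrium when all other actions have reputation zero. I show that every equilibrium is pooling.

I use the following standard facts. Log-concavity of a distribution is preserved by affine maps and by conditioning on a convex set of positive probability. An atomless log-concave distribution on the line has a log-concave density \citep{Borell}. If $F'$ is such a density, then $(1-F)/F'$ is nonincreasing and $F/F'$ is nondecreasing on the interior of its support \citep{BB}.\medskip

\noindent\textbf{STEP 1:} If $Y$ is log-concave and atomless, and $Y\geq0$ on an event $C$ of probability at least $\nu$, then
\begin{equation}\label{lc}
\E[Y\one_C]\geq\frac{\nu^2}{16}\,\E|Y|.
\end{equation}

Let $F$ be the distribution function of $Y$, and let $\mu=\E|Y|$. For $y$ in the interior of the support, the two monotonicity properties give
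\[
\E|Y-y|=\int_{-\infty}^yF+\int_y^\infty(1-F)\leq\frac{F(y)^2+(1-F(y))^2}{F'(y)}\leq\frac1{F'(y)}.
\]
As $\E|Y-y|\geq\mu-|y|$, the density is at most $2/\mu$ on $[-\mu/2,\mu/2]$. Hence $\Pb(|Y|\leq\nu\mu/8)\leq\nu/2$. So $Y>\nu\mu/8$ on a subset of $C$ of probability at least $\nu/2$, which proves \eqref{lc}.\medskip

\noindent\textbf{STEP 2:} A lower bound on the gain from persuasion.

Fix an equilibrium, and put $t=\theta r$. Let $x_0$ and $x_1$ be the high type's most frequent and second most frequent actions. Suppose that $\xi:=1-q_{x_0}>0$. Then $q_{x_1}\geq\xi/n$.

If $\xi\geq1/2$, let $H=\Omega$. Otherwise, let $H=\{g_{x_1x_0}\geq c\}$, where $c$ is chosen so that $\Pb(H)=2\xi$. In the latter case, $\Pb(g_{x_1x_0}\geq0)\leq\xi$ implies $c<0$, so $C_{x_1}\subseteq H$. Also, $\Pb(C_{x_0}\cap H)\geq\xi$. In both cases, $\Pb(H)\geq\xi$, and each of $C_{x_0}$ and $C_{x_1}$ has probability at least $\nu:=1/(2n)$ conditional on $H$.

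Of these two actions, let $x$ be the one the lobbyist prefers and $x'$ the other. Set $B=C_{x'}\cap H$. Conditional on $H$, each $g_{xy}$ with $y\neq x$ is log-concave and atomless. By \eqref{lc},
\[
\E[g_{xy}\one_{C_x}]\geq\E[g_{xy}\one_{C_x\cap H}]\geq\frac{\nu^2}{16}\,\E[|g_{xy}|\one_H]>0.
\]
Since $B\subseteq H$, condition \eqref{slack} holds for all $e\in[0,\phi\nu^2/16)$. As $\Pb(B)\geq\nu\xi$, Lemma~\ref{L3} gives
\begin{equation}\label{lower}
\bar v(\ell)-\bar v(h)\geq\frac{\phi\nu^2}{16}\,\Delta\,\nu\xi=\frac{\phi\Delta\xi}{128n^3}.
\end{equation}

\noindent\textbf{STEP 3:} An upper bound.

The assumption on $\theta$ says that $\eta<\phi\Delta/(256n^3V)$, which is below $1/2$. By Lemma~\ref{L2}, $m_y\leq q_y+\eta m_y$, so $m_y\leq2q_y$ for every $y$. Therefore,
\[
\bar v(\ell)-\bar v(h)=\sum_{y\neq x_0}(p_y-q_y)(v(y)-v(x_0))\leq2V\eta\xi<\frac{\phi\Delta\xi}{128n^3}.
\]
This contradicts \eqref{lower}. Hence $\xi=0$, and $m_y\leq2q_y=0$ for all $y\neq x_0$.\qed

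\subsection{Proof of Theorem \ref{T2}(ii)}
\noindent\textbf{STEP 1:} Optimal experiments and existence.

Call a rule $\alpha$ \emph{obedient at $t$} if $\E[\alpha(x|\omega)g_{xy}]\geq0$ for all $x\neq y$. Every best response to an experiment induces an obedient rule. The obedient rules form a convex, weak$^*$ compact set. By assumption, $d_t$ satisfies all of these inequalities strictly. If $\alpha$ is obedient at $t$ and $e\in(0,1]$, then $(1-e)\alpha+ed_t$ is strictly obedient at $t$ and at all nearby rewards.

This has two consequences. First, every persuasion outcome at $t$ maximizes $\bar v$ over obedient rules, because the lobbyist can induce any strictly obedient rule. Second, the set $N(t)$ of frequency vectors of these maximizers is nonempty and convex and has a closed graph. For the last property, note that a weak$^*$ limit of maximizers is obedient and does at least as well as each of the mixtures above.

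Given $(r,p)$, let $q$ be the frequencies of $d_{\theta r}$, and put $r'_x=\tau q_x/(\tau q_x+(1-\tau)p_x)$. Since $q_x>0$, the vector $r'$ is continuous in $(r,p)$. Apply Kakutani's theorem to $(r,p)\mapsto\{r'\}\times N(\theta r)$ on the product of $[0,1]^X$ and the probability simplex. At a fixed point, let the lobbyist recommend actions according to a maximizer with frequencies $p$, and let the low type obey. This is an equilibrium.\medskip

\noindent\textbf{STEP 2:} Only one action survives.

Take equilibria with $\theta_k\to\infty$, and put $t^k_x=\theta_k(r^k_x-\max_yr^k_y)$. It suffices to prove the claim along subsequences on which $t^k\to t\in[-\infty,0]^X$. The set $D=\{x:t_x>-\infty\}$ is nonempty. Let $\bar U=\E\max_{x,y}|u(x,\omega)-u(y,\omega)|$.

Obedience against an action with the highest reputation gives $p^k_x|t^k_x|\leq\bar U$ and $q^k_x|t^k_x|\leq\bar U$. The frequencies of actions outside $D$ thus vanish. On $D$, we have $r^k_x-\max_yr_y^k\to0$. Since $\sum_xm^k_xr^k_x=\tau$, it follows that
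\begin{equation}\label{maxr}
\max_yr^k_y\to\tau.
\end{equation}
Equation \eqref{bayes} now gives $p^k-q^k\to0$. Because $v$ is state independent, $\bar v(\ell^k)-\bar v(h^k)\to0$.

For $x\in D$, the frequency $q_x^k$ converges to the probability $q_x$ that $x$ maximizes $u(y,\omega)+t_y$ over $y\in D$. This probability is positive, as it is at least the frequency of $x$ under any finite extension of $(t_y)_{y\in D}$. Suppose that $D$ contains $x$ and $x'$ with $v(x)>v(x')$. Consider the ratio
\[
\E[g^k_{xy}\one_{C^k_x}]\big/\E|g^k_{xy}|.
\]
For $y\in D\setminus\{x\}$, it has a positive limit by dominated convergence. For $y\notin D$, it converges to $q_x$, because $t^k_x-t^k_y\to\infty$ and $u$ is integrable. One fixed $e>0$ therefore satisfies \eqref{slack} with $B=C^k_{x'}$ for all large $k$. Lemma~\ref{L3} gives $\bar v(\ell^k)-\bar v(h^k)\geq e\Delta q^k_{x'}$, a contradiction. Hence $D=\{x\}$ for some $x$, and $p_x^k,q_x^k\to1$.\medskip

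\noindent\textbf{STEP 3:} The surviving action is the lobbyist's worst.

Let $\underline x$ be his least preferred action, and suppose that $x\neq\underline x$. Modify $\ell^k$ by replacing $\underline x$ with $x$. The left-hand side of the obedience constraint of $x$ against $y$ is at least $p^k_x(t^k_x-t^k_y)-\bar U$, which is positive for large $k$. The constraints of $\underline x$ become trivial, and the others are unchanged. The modified rule is thus obedient, and it is strictly better for the lobbyist unless $p^k_{\underline x}=0$. By Step 1, $p^k_{\underline x}=0$. Since $q^k_{\underline x}>0$, Bayes' rule gives $r^k_{\underline x}=1$, contradicting \eqref{maxr}.\qed

\subsection{Proof of Theorem \ref{T3}}
For part (i), any design based on the action gives the politician a payoff $u(x,\omega)+t_x$, where $t_x$ is $\theta$ times her expected reputation after $x$. Suppose that welfare converges to $\bar u(d_0)$ along some sequence of such designs, values of $\theta$, and equilibria. By Fact 3, both $h^k=d_{t^k}$ and $\ell^k$ converge to $d_0$. Hence $\bar v(\ell^k)-\bar v(h^k)\to0$ and $p^k-q^k\to0$. Lemma~\ref{L4} implies that $d_0$ is a delegation rule.

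For part (ii), let $r_1$ be the reputation after a flag and $r_0$ the reputation after silence. Put $\lambda=\theta\kappa(r_0-r_1)$. Up to a constant, the politician's payoff is $u-\lambda G^+$.\medskip

\noindent\textbf{STEP 1:} Some action $x^\circ$ has $G(x^\circ,\omega)\leq0$ almost surely.

Otherwise, for every $x$, there are an action $y(x)\neq x$ and an event $B_x\subseteq\{d_0=y(x)\}$ of positive probability on which the lobbyist strictly prefers $x$ to $y(x)$. The map $x\mapsto y(x)$ has a cycle. The events $B_x$ along the cycle are disjoint. Starting from $d_0$, move the same small probability mass from $y(x)$ to $x$ within each of them. This preserves all frequencies and raises $\bar v$, contradicting Assumption~\ref{A2}.\medskip

\noindent\textbf{STEP 2:} For each $a>0$, the function $u+av$ almost surely has no ties.

Fix $x\neq y$. Write $Y=u(x,\cdot)-u(y,\cdot)$ and $W=v(x,\cdot)-v(y,\cdot)$. Suppose that $Y+aW=0$ on an event $A$ of positive probability. As $Y$ is atomless, there is a $c$ such that both $A\cap\{Y>c\}$ and $A\cap\{Y<c\}$ have positive probability. We have $W<-c/a$ on the first event and $W>-c/a$ on the second. The rule that takes $x$ when $Y>c$ and $y$ otherwise is of the form $d_t$. Move a small mass from $x$ to $y$ in the first event and an equal mass from $y$ to $x$ in the second. This raises $\bar v$, again contradicting Assumption~\ref{A2}.\medskip

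\noindent\textbf{STEP 3:} In every equilibrium, $h=d_0$ and $\E_\ell G\geq0$.

If $\lambda\geq0$, then $d_0(\omega)$ is almost surely the unique maximizer of $u-\lambda G^+$, and Fact 2 applies. Suppose that $\lambda<0$. Almost surely, an informed politician strictly prefers $d_0(\omega)$ to any action with $G<0$. She ranks the other actions by $u+|\lambda|v$, so her choice is unique by Step 2. Fact 2 gives
\begin{equation}\label{chain}
\E_\ell G^+\geq\E_\ell G\geq\E_hG=\E_hG^+\geq0.
\end{equation}
The low type is thus flagged at least as often as the high type. Silence has probability at least $1/2$. If flags also had positive probability, Bayes' rule would give $r_1\leq\tau\leq r_0$, contradicting $\lambda<0$. So every term in \eqref{chain} is zero. Then $G=0$ almost surely under $h$, and Assumption~\ref{A1} gives $h=d_0$.\medskip

\noindent\textbf{STEP 4:} The bound on mistakes.

Suppose that $\E_\ell G^+>0$. Only the low type is flagged, so $r_1=0$, $r_0\geq\tau$, and $\lambda\geq\theta\tau/(3V)$. She could always take $x^\circ$. Hence
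\[
\bar u(\ell)-\lambda\,\E_\ell G^+\geq\E[u(x^\circ,\omega)],
\]
which gives $\E_\ell G^+\leq3UV/(\theta\tau)$. This bound also holds if $\E_\ell G^+=0$. Since $\E_\ell G\geq0$, we have $\E_\ell|G|\leq2\E_\ell G^+$, and \eqref{markov} gives \eqref{flagbound}. Letting $\theta\to\infty$ and then $\gamma\to0$ proves convergence.\medskip

\noindent\textbf{STEP 5:} Existence.

Put $\lambda=\theta\tau/(2V)$. By Fact 4, the game with the fixed payoff $u-\lambda G^+$ has an equilibrium, in which $h=d_0$. Let $\bar G=\E_\ell G^+\in[0,V]$, and choose
\[
\kappa=\frac1{2V+(1-\tau)\bar G},\qquad r_0=\frac{\tau}{1-(1-\tau)\kappa\bar G},\qquad r_1=0.
\]
Then $\kappa\in[1/(3V),1/(2V)]$, the reputations are consistent with Bayes' rule, and $\theta\kappa(r_0-r_1)=\lambda$. The same strategies therefore form an equilibrium under the flag design.\qed

\subsection{Proof of Proposition \ref{P1}}
Let $h^k\to h$ along equilibria with $\theta_k\to\infty$. The proof of $|p_x-q_x|\leq\eta m_x$ uses only the boundedness of $u$. As $v$ is state independent, $\bar v(\ell^k)-\bar v(h^k)\to0$. Normalize the rewards as in the proof of Lemma~\ref{L4}, and pass to a subsequence with $t^k\to t$. In each state, $h$ uses only actions that are optimal at $t$.

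Let $x'$ be the lobbyist's least preferred action among those used by $h$. Suppose that $h$ uses another action $x$ in two states. For each $y\neq x$, the function $g_{xy}$ is nonnegative wherever $x$ is used and is zero in at most one state. So $\E[h(x|\omega)g_{xy}]>0$, and the corresponding quantities at $(t^k,h^k)$ are bounded away from zero for large $k$.

Let the lobbyist recommend actions according to $h^k$, but replace $x'$ by $x$ with a small fixed probability $e>0$. For large $k$, all recommendations are obedient. Since ties are broken in his favor, $\bar v(\ell^k)-\bar v(h^k)\geq e\Delta q^k_{x'}$. The right-hand side does not vanish, a contradiction. Every action other than $x'$ is therefore used in at most one state.\qed

\end{document}
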